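# Data-Driven Design of Static Event-Triggered Controllers with Order-Optimal Threshold Loss under Relative Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the triggering threshold is lost when a static gain for an unknown linear networked control system is computed from noisy data by convex optimization. The sensor and actuator triggers are modeled by relative error bounds, as in recent work of Yang, Lyu, Shi, and Shi. We show that their semidefinite program (SDP) is infeasible at every threshold once the plant has spectral radius at least $\sqrt3$. We give a one-parameter family of SDPs that certifies every gain certified by theirs and that has a converse. Every nonzero gain satisfying their nonconvex condition, with a Lyapunov matrix of condition number at most $\kappa$, becomes feasible after the sensor threshold is divided by at most $(\kappa+1)/(2\sqrt\kappa)$. Under an explicit signal-to-noise condition, the same holds for every gain that has such a quadratic Lyapunov function for the true plant, up to absolute constants in the thresholds and a margin in the decay rate. Unless P = NP, no polynomial-time design of static gains for this error model improves the order $\sqrt\kappa$, even with noise-free data.

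**Index Terms.** Data-driven control, event-triggered control, computational complexity.

## I. Introduction

In networked control systems (NCSs), event-triggered control (ETC) saves transmissions on the sensor-to-controller (S2C) and controller-to-actuator (C2A) channels by tolerating a relative error in each transmitted signal [2], [3]. Larger thresholds allow more transmissions to be skipped. It therefore matters how large a threshold a design method can certify.

When the plant is unknown, the certificate must cover all models consistent with the data. Van Waarde et al. [4] treated energy-bounded noise with a matrix S-lemma. Bisoffi et al. [5], [6] considered instantaneous bounds and measurement errors, and Kaminaga and Sasahara [7] unified several noise models. For ETC, De Persis et al. [8] derived triggering rules for a previously designed gain. Wang et al. [9] designed the gain jointly with the weighting matrix of the trigger.

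The closest work is that of Yang et al. [1], who prescribe Euclidean triggers on both channels and allow measurement and process noise. Their main theorem gives an SDP that is sufficient for stability. Its solution initializes a local search for a sparse gain under a nonconvex constraint. They note that the SDP may be conservative. To our knowledge, no convex condition for this problem has come with a bound on the threshold it loses, and no limit on such bounds was known.

Our contributions are as follows.

1. We give an SDP family that contains [1, Theorem 1] (Theorem 1 and Proposition 1). It can beat even an optimally tuned version of that theorem by an unbounded factor (Example 2).
2. We prove two converses. For any data, the loss in the S2C threshold relative to the nonconvex condition of [1] is at most $(\kappa+1)/(2\sqrt\kappa)$, and it can be far smaller (Theorem 2). For sufficiently accurate data, we compete with a designer who knows the plant and uses a quadratic Lyapunov function (Theorem 3).
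3. For static gains and relative error bounds, we prove that a loss of order $\sqrt\kappa$ is unavoidable in polynomial time unless P = NP (Theorem 4).

Section II formulates the problems, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

*Notations:* We write $|x|$ for the Euclidean norm, $|x|_Q^2=x^\top Qx$, $\|X\|$ for the spectral norm, and $X^\dagger$ for the pseudoinverse. For $Q\succ0$, $\operatorname{cond}Q$ is the ratio of its largest to its smallest eigenvalue. The vectors $e_i$ form the standard basis, $(a,b)$ is a stacked vector, and $*$ marks a block determined by symmetry.

## II. Preliminaries

### A. Event-Triggered Control in NCSs

Consider
$$x(k+1)=A_*x(k)+B_*\hat u(k)+Ed(k),\qquad u(k)=K\hat x(k),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $E$ is known, and $Z_*=[A_*\ B_*]$ is unknown. The signals $\hat x$ and $\hat u$ are the last transmitted state and input. The triggers enforce
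$$|x-\hat x|\le\sigma_x|x|,\qquad |u-\hat u|\le\sigma_u|u|.\tag{2}$$
As in the analysis of [1], all errors obeying (2) are admissible. For $d=0$, the possible transitions are therefore $x^+=Fx$, where
$$F=A+B(I+\sigma_u\Delta_u)K(I+\sigma_x\Delta_x)\tag{3}$$
for the plant $(A,B)$, and $\Delta_x,\Delta_u$ are real matrices of norm at most one.

### B. Problem Formulation

**Definition 1.** A gain $K$ *stabilizes* a plant at $(\sigma_x,\sigma_u)$ if $x(k)\to0$ along every sequence satisfying (1) and (2) with $d=0$.

**Definition 2.** A pair $(K,P)$ with $P\succ0$ is a *quadratic design* for $(A,B)$ at level $(\beta;\sigma_x,\sigma_u)$ if $F^\top PF\preceq\beta P$ for all $F$ in (3).

If $\operatorname{cond}P\le\kappa$, a quadratic design gives $|x(k)|\le\sqrt\kappa\,\beta^{k/2}|x(0)|$. Thus $\sqrt\kappa$ bounds the overshoot.

**Problem 1.** Find a convex data-based stability condition that is feasible, after a bounded reduction of the thresholds, whenever the plant has a quadratic design with $\operatorname{cond}P\le\kappa$ and the data are sufficiently accurate.

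**Problem 2.** Determine the order of the smallest reduction that a polynomial-time method can guarantee.

## III. Main Results

### A. Data Collection

We use the data model of [1]. An open-loop experiment of length $T$ gives measurements $x_m(k)$ and $u_m(k)$. Their errors have norms at most $\epsilon_x$ and $\epsilon_u$, and $|d(k)|\le\epsilon_d$. These bounds may be zero. Put $z_k=(x_m(k),u_m(k))$, $\phi_k=(x_m(k+1),-z_k)$, and
$$\Pi=4\operatorname{blkdiag}(\epsilon_d^2EE^\top+\epsilon_x^2I,\ \epsilon_x^2I,\ \epsilon_u^2I),\qquad\Psi_k=\Pi-\phi_k\phi_k^\top.$$
By the Cauchy–Schwarz inequality [1, Lemma 2], the true plant belongs to
$$\Sigma=\{(A,B):[I\ A\ B]\Psi_k[I\ A\ B]^\top\succeq0,\ 0\le k<T\}.\tag{4}$$
For $\theta_k\ge0$, write $N_\theta=\sum_k\theta_k\Psi_k$ and $N_\theta[y,v]=(y,v)^\top N_\theta(y,v)$.

For positive thresholds and $\beta\in(0,1)$, the condition of [1, Theorem 1] asks for $\bar P\succ0$, $\bar L$, $G$, and $\alpha_x,\alpha_u,\theta_k\ge0$ with
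$$\begin{bmatrix}\operatorname{blkdiag}(\bar P,0)-N_\theta&\mathcal B_1&0\\ *&\operatorname{blkdiag}(\beta\bar P,\Omega,G+G^\top-\alpha_uI)&\mathcal B_2\\ *&*&\operatorname{blkdiag}\big(\frac{\alpha_u}{\sigma_u^2}I,\frac{\alpha_x}{\sigma_x^2}I\big)\end{bmatrix}\succeq0,\tag{5}$$
where
$$\mathcal B_1=\begin{bmatrix}0&0&0\\\bar P&0&0\\\bar L&-\bar L&-G\end{bmatrix},\quad\mathcal B_2=\begin{bmatrix}\bar L^\top&\bar P\\-\bar L^\top&0\\0&0\end{bmatrix},\quad\Omega=2\rho\bar P-\rho^2\alpha_xI,$$
and $\rho=1$. It yields $K=\bar L\bar P^{-1}$ and $P=\bar P^{-1}$. Tuning a scalar in such a bound is standard (see, e.g., [10]), so our comparisons allow every $\rho>0$.

### B. Stability Analysis

Set $S=\operatorname{blkdiag}(\sigma_xI_n,\sigma_uI_m)$ and $W=\left[\begin{smallmatrix}Q&L^\top\\L&U\end{smallmatrix}\right]$.

**Theorem 1.** Fix $\sigma_x,\sigma_u,\tau\ge0$ and $\beta\in(0,1)$. Suppose that $Q\succ0$, $L$, $U=U^\top$, and $\alpha_x,\alpha_u,\theta_k\ge0$ satisfy
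$$\begin{bmatrix}\operatorname{blkdiag}\big(\beta Q,\,-W-\operatorname{blkdiag}(0,\alpha_uI)\big)-N_\theta&-\left[\begin{smallmatrix}0\\WS\end{smallmatrix}\right]\\ *&\operatorname{blkdiag}(\alpha_xI,\alpha_uI)-SWS\end{bmatrix}\succeq0,\tag{6a}$$
$$\begin{bmatrix}U&(1+\tau)L\\ *&(1+2\tau)Q-\alpha_xI\end{bmatrix}\succeq0.\tag{6b}$$
Then $K=LQ^{-1}$ and $P=(\beta Q)^{-1}$ form a quadratic design at level $(\beta;\sigma_x,\sigma_u)$ for every $(A,B)\in\Sigma$.

*Proof:* See Appendix A.

Condition (6a) says that, for all $y$, $v=(v_x,v_u)$, and $h=(h_x,h_u)$,
$$(v+Sh)^\top W(v+Sh)+\alpha_u|v_u|^2+N_\theta[y,v]\le\beta|y|_Q^2+\alpha_x|h_x|^2+\alpha_u|h_u|^2.\tag{7}$$

**Definition 3.** A *certificate* at level $(\beta;\sigma_x,\sigma_u)$ is a tuple $(K,Q,\alpha_x,\alpha_u,\theta)$, with $Q\succ0$ and nonnegative multipliers, such that (6a) holds for $L=KQ$ and $U=K(Q+\alpha_xI)K^\top$.

For a certificate, the first term of (7) is
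$$|v_x+\sigma_xh_x+K^\top p|_Q^2+\alpha_x|K^\top p|^2,\qquad p=v_u+\sigma_uh_u.\tag{8}$$
All the nonconvexity lies in the formula for $U$. Condition (5) bounds its summand $\alpha_xKK^\top$ separately, whereas (6b) bounds the whole sum.

**Proposition 1.** Let $\sigma_x,\sigma_u>0$.

(a) Every pair $(K,P)$ obtained from (5) is obtained from (6), at the same level, with $\tau=\beta/\rho$.

(b) If (5) is feasible and $(A,B)\in\Sigma$, every eigenvalue of $A$ satisfies $|\lambda|^2\le\beta+2\rho$. In particular, [1, Theorem 1] never applies when $A_*$ has spectral radius at least $\sqrt3$.

(c) A pair $(K,P)$ with $K\ne0$ is feasible for the nonconvex sparse design problem [1, (28)] if and only if $K$ and $Q=(\beta P)^{-1}$ belong to a certificate.

*Proof:* See Appendix B.

### C. Conservatism Analysis

The first converse requires no assumption on the data.

**Theorem 2.** Consider a certificate at level $(\beta;\sigma_x,\sigma_u)$ with $\sigma_x>0$ and $\operatorname{cond}Q\le\kappa$. Let $q_0\le q_1$ be the extreme eigenvalues of $Q$, and put
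$$R=\sqrt{(q_0+\alpha_x)(q_1+\alpha_x)},\qquad\chi=\frac{R-\alpha_x}{\sqrt{q_0q_1}},\qquad\tau=\frac{\alpha_x}{R-\alpha_x}.$$
Then (6) is feasible at level $(\beta;\sigma_x/\chi,\sigma_u)$ with the same $K$ and $Q$, and
$$1\le\chi\le\min\Big\{\frac{\kappa+1}{2\sqrt\kappa},\ \sqrt{1+\alpha_x/q_0}\Big\}.\tag{9}$$

*Proof:* See Appendix C.

The first bound in (9) comes from the chord argument behind the Kantorovich inequality [11]. The second can stay bounded as $\kappa\to\infty$, as in Example 2. The value of $\tau$ depends on the unknown certificate, but a short search suffices.

**Algorithm 1.** The inputs are a level $(\beta;\sigma_x,\sigma_u)$ with $\sigma_x>0$, a bound $\kappa\ge1$, and tolerances $\varepsilon,\eta\in(0,1]$ with $(1+\eta)\beta<1$.

1. Set $\bar\chi=\min\{(\kappa+1)/(2\sqrt\kappa),\ \sqrt{1+2\kappa\sigma_x^2/\eta}\}$.
2. For each integer $j\ge0$ with $(1+\varepsilon)^j\le2\sqrt\kappa/\eta$, solve (6) with $\tau=\sigma_x^2(1+\varepsilon)^j$ at level $\big((1+\eta)\beta;\ \sigma_x/((1+\varepsilon)\bar\chi),\ \sigma_u\big)$.
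3. Return $K=LQ^{-1}$ from any feasible instance.

**Corollary 1.** If a certificate with $\operatorname{cond}Q\le\kappa$ exists at the input level, Algorithm 1 returns a gain. It solves $O(\varepsilon^{-1}\log(2\kappa/\eta))$ SDPs.

*Proof:* See Appendix D.

For fixed $\eta$, the factor $\bar\chi$ tends to one as $\kappa\sigma_x^2\to0$.

The second converse also accounts for the losses caused by the multipliers and by the unknown plant. Let $s\ge0$ satisfy $s^2=\lambda_{\min}(T^{-1}\sum_kz_kz_k^\top)$.

**Theorem 3.** Let $(K,P)$ be a quadratic design for the true plant at level $(\beta_0;\sigma_x,\sigma_u)$, with $\operatorname{cond}P\le\kappa$. Suppose that $s>0$, $\beta<1$, and
$$\sqrt\beta-\sqrt{\beta_0}>\delta\sqrt\kappa\,\big(1+(1+\sigma_x)(1+\sigma_u)\|K\|\big),\qquad\delta=\frac4s\sqrt{\|\Pi\|(1+\|Z_*\|^2)}.\tag{10}$$
Let $c_x,c_u\ge0$ satisfy $(1+c_x)(1+c_u)\le2$. Then $K$ and $Q=P^{-1}$ belong to a certificate at level $(\beta;c_x\sigma_x,c_u\sigma_u)$.

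*Proof:* See Appendix E.

One may take $c_x=c_u=\sqrt2-1$. If $\sigma_u=0$, one may take $c_x=1$. Theorems 1–3 thus solve Problem 1 with an $O(\sqrt\kappa)$ loss in $\sigma_x$ and a constant loss in $\sigma_u$. Neither loss depends on $n$, $m$, or $T$.

### D. Complexity Analysis

**Theorem 4.** There are absolute constants $\sigma_0\in(0,1)$, $C_0$, and $\kappa_0$ with the following property. Fix $\kappa\ge\kappa_0$. Given rational noise-free data with $s>0$ from a controllable plant, and a rational $\beta\in(0,1)$, it is NP-hard to distinguish between these cases:

- **(Y)** The plant has a quadratic design at level $(\beta;\sigma_0,\sigma_0)$ with $\operatorname{cond}P\le\kappa$.
- **(N)** No gain stabilizes the plant at $(C_0/\sqrt\kappa,0)$.

Moreover, unless P = NP, no polynomial-time algorithm finds a gain that stabilizes at $(C_0/\sqrt\kappa,0)$ for every instance in (Y).

*Proof:* See Appendix F.

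Case (N) restricts neither the size of the gain nor the type of Lyapunov function. On every instance in (Y), Theorem 3 and Corollary 1 give a stabilizing gain at an S2C threshold of order $1/\sqrt\kappa$, using polynomially many SDPs. This answers Problem 2 up to an absolute constant.

The proof is related to hardness results for static output feedback, with bounded gains [12] and without bounds [13]–[16]. In particular, merging several subsystems into one plant by spectral separation appears in [14]. Here the full state is measured, so nominal stabilization is easy. The trigger creates the difficulty, and the gap must match (9) independently of the dimension.

### E. UUB and $H_\infty$ Analysis

We now consider uniform ultimate boundedness (UUB) and $H_\infty$ performance. Let $Cx+D\hat u$ be a performance output with known $C,D$, and put $\tilde v=v+[C\ D]^\top r$. Replace (7) by the requirement that, for all $y,v,h,r$,
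$$(\tilde v+Sh)^\top W(\tilde v+Sh)+\alpha_u|\tilde v_u|^2+N_\theta[y,v]+\mu|E^\top y|^2\le\beta|y|_Q^2+|r|^2+\alpha_x|h_x|^2+\alpha_u|h_u|^2.\tag{11}$$
This is again a linear matrix inequality in the decision variables.

**Corollary 2.** Let $\beta\in(0,1]$ and $\mu>0$. If (11) and (6b) hold, then $V(x)=x^\top(\beta Q)^{-1}x$ satisfies
$$V(x^+)+|Cx+D\hat u|^2\le\beta V(x)+|d|^2/\mu\tag{12}$$
for all plants in $\Sigma$ and all errors (2). Theorem 2 remains true with (11) in place of (7), with $\mu$ unchanged. Every design obtained from [1, Theorems 2 and 3] is obtained in this way.

*Proof:* See Appendix G.

For $\beta<1$ and $|d|\le\epsilon_d$, (12) gives UUB in $\{V\le c\}$ for every $c>\epsilon_d^2/(\mu(1-\beta))$. For $\beta=1$, it gives the $H_\infty$ bound $\mu^{-1/2}$.

**Remark 1.** Theorem 2 preserves $K$, and hence its zero pattern. By Appendix A and Proposition 1(c), a solution of (6) with $K\ne0$ and positive thresholds can initialize the reweighted $\ell_1$ iteration of [1], even when (5) is infeasible. We do not claim to minimize the number of nonzero entries globally.

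**Remark 2.** Theorem 4 concerns static gains and the error model (2), and its instances have $\beta$ close to one. It does not limit controllers with memory, redesigned trigger weights, or analyses that exploit the hold dynamics.

## IV. Examples

Both examples are analytic and use noise-free data with $s>0$.

### A. Example 1: Scalar Plant

Let $x^+=ax+\hat u$ with $a>1$ and $\sigma_u=0$. For $\sigma_x\le1$,
$$\max_\pm|a+K(1\pm\sigma_x)|=|a+K|+\sigma_x|K|\ge\sigma_xa.$$
Hence no gain stabilizes when $\sigma_x\ge1/a$. For $0<\sigma_x<1/a$, the gain $K=-a$ gives a quadratic design with $\kappa=1$. By Theorems 2 and 3, (6) is then feasible for some $\tau$ and $\beta<1$, so it is exact here. The SDP of [1] is infeasible at all positive thresholds when $a\ge\sqrt3$.

### B. Example 2: Comparison with the Tuned Condition

Fix $\beta\in(0,1)$ and $a\ge2$, and let
$$A_*=\begin{bmatrix}a&0&0\\0&0&a\\0&0&0\end{bmatrix},\qquad B_*=e_1.$$
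By Example 1, stabilization requires $\sigma_x<1/a$.

Take $K=-ae_1^\top$, $\alpha_x=\beta/(2a^2)$, $Q=\operatorname{diag}(1,1,\alpha_x)$, $\sigma_x^2<\alpha_x$, and $\sigma_u=0$. For $v=Z_*^\top y$ and $h_x=(h_1,h_2,h_3)$, expression (8) equals
$$\sigma_x^2(h_1^2+h_2^2)+\alpha_x(ay_2+\sigma_xh_3)^2+\tfrac\beta2y_1^2.$$
The middle term is at most $(\frac12+\sigma_x^2)(\beta y_2^2+\alpha_xh_3^2)$. So (7) is strict on this subspace for small $\alpha_u>0$. With all $\theta_k$ equal to $\theta$, we have $N_\theta[y,v]\le-\theta Ts^2|v-Z_*^\top y|^2$. Hence (7) is strict at all nonzero vectors for large $\theta$, and remains so for small $\sigma_u>0$.

Since $q_0=\alpha_x$, (9) gives $\chi\le\sqrt2$. Thus (6) certifies every $\sigma_x<\sqrt\beta/(2a)$ when $\sigma_u$ is small.

Now suppose that (5) holds for some $\rho$, and put $Q=\bar P/\beta$. Proposition 1(b) gives $2\rho\ge a^2-\beta$, and $\Omega\succeq0$ gives $\rho\alpha_x\le2\beta q_0$. By Proposition 1(a), (7) holds. Taking only $h_x$ nonzero gives $\sigma_x^2q_1\le\alpha_x$. Taking $y=e_2$, $v=Z_*^\top y$, and $h=0$ gives $a^2q_0\le\beta q_1$. Together these imply
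$$\sigma_x\le\frac{2}{a\sqrt{a^2-1}}.$$
Even with the best $\rho$, condition (5) reaches only $O(a^{-2})$, while (6) reaches the optimal order $a^{-1}$.

## V. Conclusion

We replaced the sufficient condition of [1] by a weaker convex condition that has quantitative converses. For static gains under relative error bounds, its threshold loss has the optimal order in the condition number of the Lyapunov matrix, unless P = NP. The best constant remains open, as does the corresponding question for the exact hold dynamics.

## Appendix

### A. Proof of Theorem 1

Multiply (6b) by $[I\ {-K}]$ on the left and by its transpose on the right. Since $L=KQ$, this gives $U\succeq K(Q+\alpha_xI)K^\top$. Decreasing $U$ preserves (7), so we have a certificate.

Fix $(A,B)\in\Sigma$, a matrix $F$ in (3), and $y$. Choose
$$v=(A^\top y,B^\top y),\qquad h_u=\Delta_u^\top v_u,\qquad h_x=\Delta_x^\top K^\top p.$$
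Then $N_\theta[y,v]\ge0$, $|h_u|\le|v_u|$, $|h_x|\le|K^\top p|$, and $v_x+\sigma_xh_x+K^\top p=F^\top y$. By (7) and (8), $FQF^\top\preceq\beta Q$. This means $\|Q^{-1/2}FQ^{1/2}\|^2\le\beta$, which is equivalent to $F^\top PF\preceq\beta P$. ∎

### B. Proof of Proposition 1

(a) Put $Q=\bar P/\beta$, $L=KQ$, and $U=KQK^\top+\bar L\Omega^\dagger\bar L^\top$. Condition (5) implies $\Omega\succeq0$ and $\operatorname{im}\bar L^\top\subseteq\operatorname{im}\Omega$. Evaluate (5) at $(y,v,\xi_1,\xi_2,\xi_3,\sigma_uh_u,\sigma_xh_x)$, where
$$\xi_1=-(v_x+\sigma_xh_x+K^\top p)/\beta,\qquad\xi_2=\Omega^\dagger\bar L^\top p,\qquad\xi_3=v_u.$$
The result is (7). For $\tau=\beta/\rho$, the matrix in (6b) equals
$$\begin{bmatrix}K\\I\end{bmatrix}Q\begin{bmatrix}K\\I\end{bmatrix}^\top+\begin{bmatrix}\bar L\Omega^\dagger\bar L^\top&\bar L/\rho\\ *&\Omega/\rho^2\end{bmatrix}\succeq0.$$

(b) The range inclusion and $\Omega\preceq2\rho\bar P$ give $\bar L\Omega^\dagger\bar L^\top\succeq\frac\beta{2\rho}KQK^\top$. Hence (7), with $h=0$ and $v=(A^\top y,B^\top y)$, yields
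$$|(A+BK)^\top y|_Q^2+\tfrac\beta{2\rho}|(BK)^\top y|_Q^2\le\beta|y|_Q^2.$$
By the triangle and Cauchy–Schwarz inequalities, $|A^\top y|_Q^2\le(1+2\rho/\beta)\beta|y|_Q^2$. This bounds the spectral radius.

(c) The multiplier $\alpha_1$ of [1, (28b)] is positive when $K\ne0$. With $\alpha_x=1/\alpha_1$, $\alpha_u=\bar\alpha_2$, and $Q=(\beta P)^{-1}$, that constraint says that the form
$$\begin{aligned}&\beta|y|_Q^2-N_\theta[y,v]+\alpha_u|h_u|^2+2\xi_1^\top(v_x+K^\top p)+|\xi_1|_{Q^{-1}}^2-\sigma_x^2|\xi_1|^2/\alpha_x\\&\quad-2\xi_2^\top K^\top p+|\xi_2|^2/\alpha_x-2v_u^\top G\xi_3+\xi_3^\top(G+G^\top-\alpha_uI)\xi_3\end{aligned}$$
is nonnegative. The infimum of the terms in $\xi_3$ is at most $-\alpha_u|v_u|^2$, with equality for $G=\alpha_uI$. Next,
$$-\sigma_x^2|\xi_1|^2/\alpha_x=\min_{h_x}\big(2\sigma_xh_x^\top\xi_1+\alpha_x|h_x|^2\big).$$
Minimizing over $\xi_1$ and $\xi_2$ now gives (7) with (8). Every certificate has $\alpha_xI\succeq\sigma_x^2Q\succ0$, so the argument can be reversed. ∎

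### C. Proof of Theorem 2

Write $\alpha=\alpha_x$ and keep $W$, $\alpha_u$, and $\theta$. Replacing $(\sigma_x,\alpha)$ by $(\sigma_x/\chi,\alpha/\chi^2)$ in (7) only rescales $h_x$. It remains to verify (6b) with the multiplier $\alpha/\chi^2$.

Since $1+\tau=R/(R-\alpha)$,
$$\ell(q):=\frac{(1+2\tau)q-\alpha/\chi^2}{(1+\tau)^2}=\Big(1-\frac{\alpha^2}{R^2}\Big)q-\frac{\alpha q_0q_1}{R^2}.$$
Using $R^2=q_0q_1+\alpha(q_0+q_1)+\alpha^2$, we obtain
$$(q+\alpha)\ell(q)-q^2=\frac{\alpha^2}{R^2}(q-q_0)(q_1-q)\ge0\qquad\text{on }[q_0,q_1].$$
Therefore $\ell(Q)\succ0$ and $Q\ell(Q)^{-1}Q\preceq Q+\alpha I$. Thus $L\ell(Q)^{-1}L^\top\preceq U$, which is (6b) by a Schur complement.

The first upper bound in (9) follows from $R\le\alpha+(q_0+q_1)/2$. Define $a_0\ge a_1\ge0$ by $\sinh^2a_j=\alpha/q_j$. Then $\chi=\cosh(a_0-a_1)\in[1,\cosh a_0]$, which gives the other two bounds. ∎

### D. Proof of Corollary 1

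We first obtain a certificate at rate $(1+\eta)\beta$ whose multiplier $\alpha=\alpha_x$ satisfies
$$\sigma_x^2q_1\le\alpha\le(1+1/\eta)\sigma_x^2q_1.\tag{13}$$
The lower bound follows from (7) with only $h_x$ nonzero. If the upper bound holds, we just increase the rate.

Otherwise, put $Q'=Q/(1+\eta)$ and $\alpha'=\sigma_x^2q_1/\eta<\alpha$. For every vector $a$,
$$|a+\sigma_xh_x|_{Q'}^2\le|a|_Q^2+\alpha'|h_x|^2.$$
Combine this with the original inequality (7) at $h_x=0$. It shows that $Q'$ and $\alpha'$ give a certificate at rate $(1+\eta)\beta$, and this certificate satisfies (13).

Regard $\chi$ and $\tau$ as functions of $\alpha$, with $Q$ fixed. By (9) and (13), $\chi(\alpha)\le\bar\chi$. Since $\sqrt{q_0q_1}\le R-\alpha\le q_1$, we also have $\sigma_x^2\le\tau(\alpha)\le2\sigma_x^2\sqrt\kappa/\eta$. Some grid point $\tau_1$ therefore lies in $[\tau(\alpha)/(1+\varepsilon),\tau(\alpha)]$. As $\tau(\cdot)$ is continuous and vanishes at zero, $\tau_1=\tau(\alpha_1)$ for some $\alpha_1\in(0,\alpha]$.

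Rescaling $h_x$ shows that $\alpha_1$ gives a certificate at the threshold $\sigma_x\sqrt{\alpha_1/\alpha}$. By Theorem 2, (6) is feasible for $\tau_1$ at the threshold
$$\frac{\sigma_x\sqrt{\alpha_1/\alpha}}{\chi(\alpha_1)}=\frac{\sigma_x\tau_1\sqrt{q_0q_1}}{\sqrt{\alpha\alpha_1}}\ge\frac{\sigma_x}{(1+\varepsilon)\chi(\alpha)}.$$
Feasibility passes to smaller thresholds by another rescaling of $h_x$. ∎

### E. Proof of Theorem 3

Write $B=B_*$, $A_K=A_*+BK$, and $v=Z_*^\top y+r$. Condition (10) implies $\delta<1$.

*Step 1: the data.* Let $\nu^2=\|\Pi\|$, $\zeta^2=1+\|Z_*\|^2$, and $w=(y,Z_*^\top y)$. By (4), $(\phi_k^\top w)^2\le\nu^2\zeta^2|y|^2$. Moreover,
$$(\phi_k^\top w-z_k^\top r)^2\ge\tfrac12(z_k^\top r)^2-(\phi_k^\top w)^2,\qquad|(y,v)|^2\le2\zeta^2|y|^2+2|r|^2.$$
Since $\nu\le s/4$, it follows that
$$\frac1T\sum_k(y,v)^\top\Psi_k(y,v)\le3\nu^2\zeta^2|y|^2-\Big(\frac{s^2}2-2\nu^2\Big)|r|^2\le\frac{s^2}4\big(\delta^2|y|^2-|r|^2\big).\tag{14}$$

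*Step 2: three bounds.* Define
$$g(x,y)=\tfrac12\sqrt{\beta_0}\,(|x|_P^2+|y|_Q^2)-y^\top A_Kx.$$
The quadratic design gives $y^\top(F-A_K)x\le g(x,y)$ for every $F$ in (3). Hence $g$ dominates each of
$$t_1=\sigma_x|x||K^\top B^\top y|,\quad t_2=\sigma_u|Kx||B^\top y|,\quad t_3=\sigma_x\sigma_u\|K\||x||B^\top y|.$$
For $t_1$ and $t_2$, set one perturbation to zero and maximize over the other. For $t_3$, average over $\pm(\Delta_x,\Delta_u)$ and then maximize.

These bounds extend to finite tuples of vectors, with quadratic forms and squared norms summed over the tuple. To see this, we use the rank-one decomposition of Sturm and Zhang [17]. Each $t_i$ has the form $\sqrt{ff'}$, where $f,f'$ are positive semidefinite forms in $(x,y)$. Let $\bar f,\bar f'$ be their sums over the tuple. If either is zero, $g\ge0$ suffices.

Otherwise, the form $\bar f'f-\bar ff'$ sums to zero over the tuple. A traceless symmetric matrix is orthogonally similar to one with zero diagonal. Thus an orthogonal recombination of the tuple makes this form vanish on every member, and it preserves the sum of every quadratic form. After the recombination, $\sum g\ge\sum\sqrt{ff'}=\sqrt{\bar f\bar f'}$.

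*Step 3: the multipliers.* Put $p=v_u+c_u\sigma_uh_u$ and $a=v_x+c_x\sigma_xh_x+K^\top p$. Consider these forms in $(y,r,h)$:
$$f_0=|a|_Q^2-\beta|y|_Q^2,\quad f_1=|K^\top p|^2-|h_x|^2,\quad f_2=|v_u|^2-|h_u|^2,\quad f_3=\delta^2|y|^2-|r|^2.$$
Take a nonzero tuple with $f_1,f_2,f_3\ge0$. Then $y\ne0$, so we may assume $|y|_Q=1$. We have
$$a=A_K^\top y+[I\ K^\top]r+c_u\sigma_uK^\top h_u+c_x\sigma_xh_x,$$
$$|h_u|\le|B^\top y|+|r|,\qquad|h_x|\le|K^\top B^\top y|+\|K\|(|r|+c_u\sigma_u|h_u|).$$
For any tuple $x$ with $|x|_P=1$, it follows that
$$\langle x,a\rangle\le\langle y,A_Kx\rangle+c_xt_1+c_ut_2+c_xc_ut_3+\big(1+(1+\sigma_x)(1+\sigma_u)\|K\|\big)|x||r|.$$
Since $c_x+c_u+c_xc_u\le1$, Step 2 bounds the sum of the first four terms by $\sqrt{\beta_0}$. Also $|x||r|\le\delta\sqrt\kappa$. By (10), $|a|_Q<\sqrt\beta$, that is, $f_0<0$.

Consequently, the compact convex hull of the values of $(f_0,\dots,f_3)$ on the unit sphere misses the nonnegative orthant. Strict separation gives a nonnegative combination of the four forms that is negative definite. After a small perturbation, all its coefficients are positive. Hence
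$$f_0+\alpha_xf_1+\alpha_uf_2+\alpha_df_3\le0$$
for some $\alpha_x,\alpha_u,\alpha_d>0$. Take $\theta_k=4\alpha_d/(Ts^2)$. Then (14) gives $N_\theta[y,v]\le\alpha_df_3$, and (7) follows. ∎

### F. Proof of Theorem 4

The notation of this proof is local. We reduce from 3-SAT with three distinct variables per clause and at most four occurrences per variable, which is NP-complete [18]. For a formula with $\nu$ variables, put $m=2\nu$ and $i'=\nu+i$.

*Step 1: encoding the formula.* Consider the matrices $\left[\begin{smallmatrix}1&k\\-k'&-2\end{smallmatrix}\right]$ with $|k|\le0.9$ and $|k'|\le2.1$. Each has a negative determinant, and hence a positive eigenvalue. By compactness, there is a rational $\delta\in(0,0.01]$ such that none is within $3\delta$ of a complex Hurwitz matrix.

Form the following blocks $(A_g,B_g,C_g)$, numbered $g=1,2,\dots$.

(a) The blocks $(-b_{ij},e_i^\top,\pm e_j)$, with both signs. We include $i=j\le m$, with $b_{ii}=2+\delta$. We also include, with $b_{ij}=\delta$, the pairs $(l,l')$ and $(l',l)$ and all ordered pairs of distinct variables sharing a clause.

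(b) For each variable $i$, the block $(\operatorname{diag}(1,-2),\ [e_i\ {-e_{i'}}]^\top,\ [e_{i'}\ e_i])$.

(c) For each clause with variables $i\in\mathcal I$ and literal signs $s_i$, the block $(-2-\delta,\ -\sum_{\mathcal I}s_ie_i^\top,\ \sum_{\mathcal I}e_i)$.

Put $M_g(H)=A_g+B_gHC_g$ for real $m\times m$ matrices $H$. A satisfying assignment defines a diagonal $H$ with $H_{ii}=H_{i'i'}=\pm2$. All $M_g(H)$ are then Hurwitz and belong to a fixed finite list.

Conversely, suppose every $M_g(H)$ is within $\delta$ of a complex Hurwitz matrix. Blocks (a) give $|H_{ii}|\le2+2\delta$, and $|H_{ij}|\le2\delta$ for the listed pairs with $i\ne j$. Blocks (b) then force $|H_{ii}|>0.9$ for $i\le\nu$. A clause violated by the signs of these entries would have $M_g(H)\ge0.7-13\delta>\delta$, which is impossible. So these signs satisfy the formula.

*Step 2: the plant.* Let $t\ge1$ be an integer, $\omega>0$ a small rational, and $h=\omega^4$. Duplicate each block with the index $-g$, and put $\lambda_j=(1+\mathrm ij\omega)/(1-\mathrm ij\omega)$. For complex states $w_{-g}=\bar w_g$ and $f\in\mathbb R^m$, define
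$$w_j^+=\lambda_j\big((I+hA_j)w_j+hB_j\hat u\big),\qquad f^+=\omega^2\hat u.\tag{15}$$
Let $z$ stack $2\operatorname{Re}w_g$ and $2\operatorname{Im}w_g$ for $g>0$, with coordinate embeddings $J_g$ and $J_g'$. Then $z=\sum_jV_jw_j$, where $V_{\pm g}=J_g\mp\mathrm iJ_g'$. Put
$$\mathsf C=\sum_{g>0}C_gJ_g^\top,\qquad\Gamma=I+t\,\mathsf C^\top\mathsf C,\qquad x=(\Gamma z,f)\in\mathbb R^n.$$
In the state $x$, (15) is a rational plant $(A,B)$. We have $\mathsf CV_j=C_j$ and $\mathsf C\mathsf C^\top\succeq I$. Each input index occurs in boundedly many blocks, so $\mathsf C$ and the stack $\mathsf B$ of the $B_j$ have norm $O(1)$.

Below, $O$ hides absolute constants and $O_*$ hides fixed polynomials in $n$ and $t$. Every smallness requirement on $\omega$ is met by an inverse polynomial in $n$ and $t$. In particular, $n\omega\le1$ makes the numbers $\lambda_j$ and $1$ pairwise at least $\omega$ apart.

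The diagonal blocks in (15) have disjoint spectra, and each has an input matrix of full row rank. The plant is therefore controllable. Start from zero and apply the pulses $e_1,\dots,e_m$, with $n$ zeros before, between, and after them. This input is persistently exciting of order $n+1$. For a controllable plant, such an input gives a state-input data matrix of full row rank [19, Corollary 2]. Thus $s>0$, and the data have polynomial bit size.

*Step 3: satisfiable formulas give (Y).* Take the diagonal $H$ of Step 1 and $K=[H\mathsf C\Gamma^{-1}\ \ 0]$. Then $\|K\|\le2/t$ and $|x|=O(t)(|w|+|f|)$. When both thresholds equal $\sigma_0\le1$, we get
$$\hat u=H\mathsf Cz+e,\qquad|e|=O(\sigma_0)(|w|+|f|).$$
Thus $w^+=\Lambda(w+hMw+h\mathsf Be)$, where $\Lambda=\operatorname{blkdiag}(\lambda_jI)$ is unitary, $\|M\|=O(1)$, and $M_{jj}=M_j(H)$.

Let $P_0=\operatorname{blkdiag}(P_j)$, where $M_{jj}^\top P_j+P_jM_{jj}=-2I$. Both $P_0$ and its inverse have norm $O(1)$. Define a Hermitian matrix $Y$ by $Y_{jj}=0$ and
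$$Y_{jl}=\frac{(M^\top P_0+P_0M)_{jl}}{1-\bar\lambda_j\lambda_l}\qquad(j\ne l).$$
Then $\|Y\|=O_*(\omega^{-1})$ and $M^\top P_0+P_0M+\Lambda^*Y\Lambda-Y=-2I$. For $\mathcal V=w^*(P_0+hY)w+\mu|f|^2$, expansion gives
$$\mathcal V^+-\mathcal V\le-2h|w|^2-\mu|f|^2+h\big(O(\sigma_0)+O(\mu)+O_*(\omega^3)\big)(|w|^2+|f|^2).$$
Choose small absolute constants $\mu,\sigma_0>0$, and then a small $\omega$. The right side is now at most $-h(|w|^2+|f|^2)$, and $\mathcal V$ lies between two absolute positive multiples of $|w|^2+|f|^2$.

Since $I\preceq\Gamma\preceq O(t)I$, the real form $\mathcal V=x^\top Px$ has $\operatorname{cond}P\le C_2t^2$. It gives a quadratic design with $\beta=1-ch$, where $c$ and $C_2$ are absolute positive rational constants.

*Step 4: bounds on a stabilizing gain.* Put $C_1=2+18/\delta$ and assume $t\ge C_1$. Suppose that $K=[K_z\ K_f]$ stabilizes at $(\sigma,0)$, where $\sigma=C_1/t$.

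Then $A+BK(I+\Delta)$ is Schur for every real $\Delta$ with $\|\Delta\|\le\sigma$. Comparing the traces for $\pm\Delta$ gives $|\operatorname{Tr}(BK\Delta)|\le n$, and so $\sigma\|BK\|\le n$. The last rows of $B$ are $\omega^2I$. Therefore $\|K\|=O_*(\omega^{-2})$.

Let $D=\omega^2K_f$. We claim that $I-D$ is invertible with $\|(I-D)^{-1}\|\le4/\sigma$. Otherwise, some real unit vector $\xi$ has $|(I-D)\xi|\le\sigma/4$. Hold $\hat x=(0,\xi)$. The constant input $K_f\xi$ has an equilibrium $x$ with $f=D\xi$ and $|\Gamma z|=O_*(\omega)$. For small $\omega$, this gives $|x|\ge3/4$ and $|x-\hat x|\le\sigma/2\le\sigma|x|$. This constant sequence contradicts Definition 1.

*Step 5: isolating a block.* Put $\hat K=(I-D)^{-1}K_z$, and let $\bar k$ be the largest norm of its rows. Fix $g$ and a real $\Delta$ acting on the first component of $x$, with $\|\Delta\|\le\sigma$. Set $U_0=\hat K(I+\Delta)\Gamma V_g$. We show that some complex $U$ satisfies
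$$\|U-U_0\|\le\bar k,\qquad A_g+B_gU\text{ is Hurwitz}.\tag{16}$$

For $\|U\|\le2\|U_0\|=O_*(\omega^{-2})$, let
$$\Theta=\lambda_g\big(I+h(A_g+B_gU)\big)=\lambda_gI+O_*(\omega^2).$$
Put $X_g=I$. For $j\ne g$, solve
$$X_j\Theta-\lambda_j(I+hA_j)X_j=h\lambda_jB_jU.$$
The operator on the left is $(\lambda_g-\lambda_j)\,\mathrm{Id}+O_*(\omega^2)$. So $X_j$ is unique, is continuous in $U$, and has norm $O_*(\omega^3)\|U\|$. The stacked matrix
$$X=\Big(\Gamma\sum_jV_jX_j,\ \ \omega^2U\Theta^{-1}\Big)$$
has full column rank and satisfies $AX+BU=X\Theta$.

Let $\tilde K=[K_z(I+\Delta)\ \ K_f]$. Since $\Theta^{-1}=I+O_*(\omega)$,
$$\tilde KX=(I-D)U_0+DU+\mathcal E(U),\qquad\|\mathcal E(U)\|=O_*(\omega)\|U\|.$$
For small $\omega$, the continuous map $U\mapsto U_0+(I-D)^{-1}\mathcal E(U)$ sends the ball $\|U\|\le2\|U_0\|$ into itself. By Brouwer's theorem it has a fixed point. There $\tilde KX=U$, so $(A+B\tilde K)X=X\Theta$.

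Hence $\Theta$ is Schur, and $A_g+B_gU$ is Hurwitz. Finally, $\|U-U_0\|=O_*(\omega)\|\hat K\|\le\bar k$ for small $\omega$. This proves (16).

*Step 6: decoding.* Let row $\hat K_i$ have norm $\bar k$. Apply (16) to the two blocks $(-2-\delta,e_i^\top,\pm e_i)$, and write $J_\pm$ for their unit vectors $J_g$. Since $|\Gamma J_\pm|\ge J_\pm^\top\Gamma J_\pm=1+t$, we can choose $\Delta$ for each block so that $\hat K_i\Delta\Gamma J_\pm\ge\sigma t\bar k$. Taking real parts in (16) gives
$$\hat K_i\Gamma J_\pm+C_1\bar k\le3+\bar k.$$
Now $\mathsf C(J_++J_-)=0$, so $|\Gamma(J_++J_-)|=\sqrt2$. Adding the two inequalities gives $\bar k\le3/(C_1-2)=\delta/6$.

Put $H=t\hat K\mathsf C^\top$ and apply (16) with $\Delta=0$. Then $U_0=HC_g+\hat KV_g$. Each $M_g(H)$ is therefore within
$$\|B_g\hat KV_g\|+\|B_g\|\bar k\le(3\sqrt2+\sqrt3)\bar k\le\delta$$
of a Hurwitz matrix. By Step 1, the signs of the $H_{ii}$ satisfy the formula. They can be computed from a rational $K$ in polynomial time.

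To finish, take $t=\lfloor\sqrt{\kappa/C_2}\rfloor$ and $C_0=2C_1\sqrt{C_2}$, and choose $\kappa_0$ so that $t\ge C_1$. Then $\sigma\le C_0/\sqrt\kappa$. Satisfiable formulas give (Y), and every gain that stabilizes at $(C_0/\sqrt\kappa,0)$ yields a satisfying assignment. Both claims follow. ∎

### G. Proof of Corollary 2

Repeat Appendix A with $\tilde v_u$ in place of $v_u$ in $h_u$ and $p$. With $H=C+D(I+\sigma_u\Delta_u)K(I+\sigma_x\Delta_x)$, this gives
$$|F^\top y+H^\top r|_Q^2+\mu|E^\top y|^2\le\beta|y|_Q^2+|r|^2.$$
Thus
$$\operatorname{blkdiag}((\beta Q)^{-1/2},I)\begin{bmatrix}F&E\\H&0\end{bmatrix}\operatorname{blkdiag}(Q^{1/2},\sqrt\mu I)$$
has norm at most one, which is (12). Appendix C only rescales $h_x$ and verifies (6b), so it applies to (11) unchanged.

The inequality of [1, Theorem 2] is (5) with the rate $\beta-\alpha_1$ and with $\bar\alpha_2EE^\top$ subtracted from its first block. The substitution of Appendix B(a) gives (11) and (6b) at that rate, with $C=0$, $D=0$, and $\mu=\bar\alpha_2$.

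The inequality of [1, Theorem 3] is (5) with $\beta=1$ and the additional terms
$$2r^\top\big((C\bar P+D\bar L)\xi_1-D\bar L\xi_2-DG\xi_3\big)+|r|^2+2y^\top Ed+\gamma^2|d|^2.$$
Take $d=-E^\top y/\gamma^2$ and use $\tilde v$ in the formulas for $\xi_1,\xi_2,\xi_3$. This gives (11) with $\mu=\gamma^{-2}$, and (6b) follows as before. ∎
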